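\documentclass[amsmath,amssymb,aps,pra,notitlepage]{revtex4-1}

\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\poly}{poly}
\newtheorem*{theorem}{Theorem}

\begin{document}

\title{Quantum data compression by filtering data points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Principal component analysis (PCA) compresses an approximately low-rank dataset of $N$ points in $D$ dimensions by keeping a few coordinates of each point. Yu, Gao, Lin and Wang gave a quantum algorithm that does this to all points in superposition, to error $\epsilon$, in time $O(\epsilon^{-2}\delta^{-3}\polylog(ND))$, where $\delta$ is the precision that separates the leading eigenvalues. In this paper, we give a short and elementary proof of their result. It uses one circuit, which passes a data point through a spectral filter and accepts or rejects. Running the circuit forwards finds the principal components, counting its acceptances normalizes them, and running it backwards compresses the data. The proof needs no Hamiltonian simulation, phase estimation, swap tests or amplitude amplification. It also drops the assumption that a single data point overlaps every principal component.
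\end{abstract}

\maketitle

\section{Introduction}

Many quantum machine learning algorithms, including those for support vector machines \cite{QSVM} and linear regression \cite{SSP}, receive a dataset as the amplitudes of a quantum state. When the data lie near a low-dimensional subspace, it is natural to reduce their dimension first by principal component analysis (PCA). The reduction must then be coherent: it must turn the superposition of the original points into the superposition of their principal coordinates.

Quantum PCA began with Lloyd et al.\ \cite{LMR}, who sampled the eigenvectors and eigenvalues of a covariance matrix by density matrix exponentiation and phase estimation. Yu, Gao, Lin and Wang \cite{YGLW} built a coherent reduction on this. They learn the leading eigenvalues, choose an \emph{anchor} data point that is assumed to overlap all the principal components evenly, and estimate these overlaps by swap tests. They then compute the eigenvalues coherently, convert them to labels, uncompute them, rotate a qubit by the inverse overlaps, project onto the anchor, and amplify. Later, Yang et al.\ \cite{Yang} replaced the labelling stage by a resonant Hamiltonian evolution, which still needs the eigenvalues and a reference state with measured overlaps. Bellante et al.\ \cite{BLZ} obtain the components by tomography, at a cost linear in the original dimension. Recent filtering methods \cite{HB,YMWL} return scores, or filtered states in the original space, rather than the compressed dataset. Tang \cite{Tang} showed that classical sampling also finds well-separated components in polylogarithmic time, with much higher powers of the gap and the error.

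In this paper, we reprove the result of Ref.~\cite{YGLW} with a single subroutine. A \emph{trial} passes a random data point through a narrow spectral filter. When it accepts, the filtered point is nearly a multiple of an eigenvector, and we know the circuit that produced it. The inverse of that circuit reads off the corresponding coordinate of any input. The only danger is that the trial accepted by luck, with a tiny acceptance probability $q$. But a quantity that equals $1/q$ with probability $q$, and is zero otherwise, has mean one. This observation controls the error, the cost of normalization and the final success probability together, and it takes the place of the anchor assumption. The only outside facts used in the proof are the inequalities of Markov and Chernoff.

The ingredients are known. Projecting onto a data point and dividing by its overlap is the idea of Yu et al., and sampling points by squared length comes from Ref.~\cite{FKV}. The walk below is Szegedy's \cite{Szegedy}, in the form used by Kerenidis and Prakash \cite{KP}, and we take linear combinations of its powers as in Ref.~\cite{CKS}. The filter is a real version of that of Poulin and Wocjan \cite{PW}; see Ref.~\cite{GTC} for filtering at an unknown energy. Estimating a probability by waiting for a fixed number of successes goes back to Haldane \cite{Haldane}. Our contribution is to let one accepted trial supply the eigenvalue, the anchor and the compression circuit, with the analysis just described.

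Sec.~\ref{sec:main} gives the algorithm with its proof and then bounds its runtime. Sec.~\ref{sec:qml} explains how the output enters quantum machine learning, and Sec.~\ref{sec:end} concludes.

\section{Quantum data compression by PCA}
\label{sec:main}

Let $X$ be a real $N\times D$ matrix with rows $\mathbf{x}_i=\norm{\mathbf{x}_i}\,\ket{\mathbf{x}_i}$, and put $p_i=\norm{\mathbf{x}_i}^2/\norm{X}_F^2$. The principal components are the real orthonormal eigenvectors $\ket{\mathbf{v}_k}$ of
\begin{equation}
\rho=\frac{X^TX}{\norm{X}_F^2}=\sum_{i=1}^N p_i\ket{\mathbf{x}_i}\bra{\mathbf{x}_i}
=\sum_{k=1}^D\lambda_k\ket{\mathbf{v}_k}\bra{\mathbf{v}_k},\qquad \lambda_1\ge\dots\ge\lambda_D .
\end{equation}
We are given $d$ such that $\lambda_1+\dots+\lambda_d\ge\vartheta$, where $\vartheta>0$ is a constant. The compressed points are $\mathbf{y}_i=V^T\mathbf{x}_i$, where $V^T=\sum_{j=1}^d\ket{j}\bra{\mathbf{v}_j}$, and they form the rows of $Y=XV$. The task is to carry out
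\begin{equation}
\label{eq:task}
\ket{\psi_s}=\frac{\sum_i\ket{i}\otimes\mathbf{x}_i}{\norm{X}_F}
\ \longmapsto\
\ket{\psi_e}=\frac{\sum_i\ket{i}\otimes\mathbf{y}_i}{\norm{Y}_F}
\end{equation}
to Euclidean error $\epsilon\in(0,1)$. More generally, we map $\ket{\psi}$ to $V^T\ket{\psi}/\norm{V^T\ket{\psi}}$ whenever $\norm{V^T\ket{\psi}}^2\ge\vartheta$, with $V^T$ acting on the data register. This includes Eq.~\eqref{eq:task}, as well as subsets of the data and single points that retain this much weight. As in Ref.~\cite{YGLW}, the algorithm may choose the sign of each $\ket{\mathbf{v}_j}$.

We use the access model of Ref.~\cite{YGLW}. The data are held in the quantum memory structure of Ref.~\cite{KP}, so that the unitaries
\begin{equation}
U_{\mathcal M}:\ket{i}\ket{0}\mapsto\ket{i}\ket{\mathbf{x}_i},\qquad
U_{\mathcal N}:\ket{0}\mapsto\ket{p}:=\sum_i\sqrt{p_i}\,\ket{i}
\end{equation}
and their inverses take time $\polylog(ND)$. One- and two-qubit gates have unit cost. We are also given a precision $\delta>0$ that separates the leading eigenvalues:
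\begin{equation}
\label{eq:gap}
\lambda_j-\lambda_{j+1}\ge\delta\qquad(1\le j\le d),
\end{equation}
with $\lambda_{D+1}=0$. This is the parameter $\epsilon_\lambda$ of Ref.~\cite{YGLW}. The condition is implicit there, since the labelling map $\ket{\lambda_j}\ket{0}\mapsto\ket{\lambda_j}\ket{j}$ requires each leading eigenvalue to differ from all the others at that precision. We show in Sec.~\ref{sec:runtime} that some gap is necessary.

Write $\lambda_k=\sin^2\theta_k$ with $\theta_k\in[0,\pi/2]$. Eq.~\eqref{eq:gap} gives $\lambda_d\ge\delta$ and $d\le1/\delta$. As $\sin^2$ is $1$-Lipschitz, it also gives $\theta_j-\theta_{j+1}\ge\delta$ for $j\le d$.

\subsection{Algorithm}

Set
\begin{equation}
\eta=\epsilon\sqrt{\vartheta}/6,\qquad T=\lceil 7/\delta\rceil,\qquad m=\lceil16\,\delta^{-1}\ln(100d)\rceil,\qquad L=\ell T,\qquad n=7Lm,
\end{equation}
where $\ell$ is the least positive even integer with $200n\,4^{-\ell}\le\eta^2$. Since $n$ is linear in $\ell$, we have $\ell=O(\log(2/\delta\epsilon))$.

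\medskip
(1) \textbf{Filter a data point}. On an auxiliary row register and the data register, define
\[
P=\ket{p}\bra{p}\otimes I,\qquad Q=\sum_i\ket{i}\bra{i}\otimes\ket{\mathbf{x}_i}\bra{\mathbf{x}_i},\qquad W=(2P-I)(I-2Q).
\]
The two factors of $W$ are reflections in $\ket{0}$ conjugated by $U_{\mathcal N}$ and by $U_{\mathcal M}$, so $W$ takes time $\polylog(ND)$. The vector $\xi=\ket{p}\ket{\mathbf{v}_k}$ satisfies $P\xi=\xi$ and $PQ\xi=\lambda_k\xi$. Hence $(W+W^{-1})\xi=2P(I-2Q)\xi=2\cos(2\theta_k)\,\xi$, and so
\begin{equation}
\label{eq:walk}
PW^t\xi=\cos(2t\theta_k)\,\xi\qquad(t\in\mathbb Z).
\end{equation}
Indeed, both sides agree at $t=0,1$ and obey $a_{t+1}+a_{t-1}=2\cos(2\theta_k)\,a_t$.

For an angle $\phi\in[0,\pi/2]$ and a row $i$, let $U_{\phi,i}$ be the following circuit. Prepare $\ket{p}\ket{\mathbf{x}_i}$ and $\ell$ counters, each in the uniform superposition over $\{-T,\dots,T\}$. Apply $e^{2\ii t\phi}W^t$, where $t$ is the sum of the counters. Then undo the preparation of the counters and of $\ket{p}$. A \emph{trial} runs this circuit on the all-zero state and measures every register except the data. It \emph{accepts} if all outcomes are zero.

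By Eq.~\eqref{eq:walk}, the accepted branch is the real vector
\begin{equation}
\label{eq:g}
(\bra{0}\otimes I)\,U_{\phi,i}\ket{0}\ket{0}=F_\phi\ket{\mathbf{x}_i},\qquad
F_\phi=\sum_k f_k(\phi)\ket{\mathbf{v}_k}\bra{\mathbf{v}_k},
\end{equation}
where, with $\mathbb E$ denoting the average over the counters,
\[
f_k(\phi)=\frac{K(\phi-\theta_k)+K(\phi+\theta_k)}{2},\qquad
K(u)=\mathbb E\,e^{2\ii tu}=\left(\frac{\sin((2T+1)u)}{(2T+1)\sin u}\right)^{\ell}\ge0 .
\]
The trial therefore accepts with probability $q_{\phi,i}=\norm{F_\phi\ket{\mathbf{x}_i}}^2$. We need two bounds:
\begin{align}
\label{eq:pass}
f_k(\phi)&\ge1/4 &&\text{if }\abs{\phi-\theta_k}\le1/(4L),\\
\label{eq:stop}
f_k(\phi)&\le2^{-\ell} &&\text{if }\abs{\phi-\theta_k}\ge\delta/4 .
\end{align}
The first holds because $\abs{t}\le L$ gives $K(u)\ge1-2L\abs{u}$. The second holds because, under its hypothesis, $\sin(\phi+\theta_k)\ge\abs{\sin(\phi-\theta_k)}\ge\delta/7\ge2/(2T+1)$.

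\medskip
(2) \textbf{Scan the angles}. At each multiple $\phi$ of $1/(4L)$ in $[0,\pi/2]$, run $m$ trials, each with a fresh row $i$ obtained by measuring $\ket{p}$. This makes at most $n$ trials. Record the pairs $(\phi,i)$ that accept.

Give a trial the score $1/q_{\phi,i}$ if it accepts, and zero otherwise. Its expected score is $\sum_{i:\,q_{\phi,i}>0}p_i\,q_{\phi,i}/q_{\phi,i}\le1$. By Markov's inequality, with probability at least $0.99$,
\begin{equation}
\label{eq:key}
\sum_{\text{accepted trials}}\frac{1}{q_{\phi,i}}\le100n .
\end{equation}
Next, each $\theta_j$ with $j\le d$ has a scanned angle within $1/(4L)<\delta/4$ of it. By Eq.~\eqref{eq:pass}, a trial at this angle accepts with probability $\sum_ip_iq_{\phi,i}=\Tr(\rho F_\phi^2)\ge\lambda_j/16\ge\delta/16$. So with probability at least $1-de^{-m\delta/16}\ge0.99$, all $d$ of these angles are recorded. Assume from now on that both events occur.

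Let $I_k=(\theta_k-\delta/4,\theta_k+\delta/4)$. Each of $I_1,\dots,I_d$ contains a recorded angle. Conversely, every recorded pair has $q_{\phi,i}\ge1/(100n)>4^{-\ell}$, so by Eq.~\eqref{eq:stop} its angle lies in some $I_k$. For $j=1,\dots,d$ in turn, let $(\phi_j,i_j)$ be a remaining pair with the largest angle, and delete all pairs with angle above $\phi_j-\delta/2$. The interval $I_j$ has length $\delta/2$, and its points exceed those of every later interval by more than $\delta/2$. By induction, $\phi_j\in I_j$ and round $j$ deletes exactly the pairs with angle in $I_j$.

Write $U_j$ and $q_j$ for the circuit and the acceptance probability of the $j$th selected pair, and write its accepted branch as $\sqrt{q_j}\,\ket{\mathbf{w}_j}$. Choose the sign of $\ket{\mathbf{v}_j}$ so that the real number $\langle\mathbf{v}_j|\mathbf{w}_j\rangle$ is nonnegative. Eq.~\eqref{eq:stop} applies at $\phi_j$ to every $k\ne j$, so $1-\langle\mathbf{v}_j|\mathbf{w}_j\rangle^2\le4^{-\ell}/q_j$. Thus, by Eq.~\eqref{eq:key},
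\begin{equation}
\label{eq:close}
\sum_{j=1}^d\norm{\,\ket{\mathbf{w}_j}-\ket{\mathbf{v}_j}}^2
\le2\sum_{j=1}^d\bigl(1-\langle\mathbf{v}_j|\mathbf{w}_j\rangle^2\bigr)\le200n\,4^{-\ell}\le\eta^2 .
\end{equation}

\medskip
(3) \textbf{Count acceptances}. For each $j$, repeat the trial $(\phi_j,i_j)$ until it has accepted $r$ times. If this takes $R_j$ runs, put $c_j=\sqrt{R_j/r}$. The event $R_j\le h$ says that $h$ independent runs give at least $r$ acceptances, so the Chernoff bound yields $\Pr(\abs{c_j^2q_j-1}>\eta)\le2e^{-\Omega(\eta^2r)}$. For a suitable $r=O(\eta^{-2}\log(2d))$ we therefore have, with probability at least $0.99$,
\begin{equation}
\label{eq:c}
\abs{c_j\sqrt{q_j}-1}\le\eta\quad\text{for all }j,\qquad\text{and hence}\qquad
\norm{\mathbf c}^2=\sum_jc_j^2\le\sum_j\frac{2}{q_j}\le200n .
\end{equation}
We abort if the total number of runs, $r\norm{\mathbf c}^2$, would exceed $200nr$.

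\medskip
(4) \textbf{Run the trials backwards}. Place the input in the data register, with the auxiliary registers at zero. Prepare a new register in the state $\sum_jc_j\ket{j}/\norm{\mathbf c}$ and, controlled on $j$, apply $U_j^\dagger$. Measure the auxiliary and data registers, and keep the result if all outcomes are zero.

The adjoint of Eq.~\eqref{eq:g} reads $\bra{0}\bra{0}U_j^\dagger(\ket{0}\otimes I)=\sqrt{q_j}\,\bra{\mathbf{w}_j}$. This step therefore applies exactly the matrix $B/\norm{\mathbf c}$, where
\begin{equation}
B=\sum_{j=1}^dc_j\sqrt{q_j}\,\ket{j}\bra{\mathbf{w}_j}.
\end{equation}
By Eqs.~\eqref{eq:close} and \eqref{eq:c}, in operator norm,
\begin{equation}
\label{eq:B}
\norm{B-V^T}\le(1+\eta)\eta+\eta\le3\eta=\epsilon\sqrt{\vartheta}/2 .
\end{equation}
Suppose that $\norm{V^T\ket{\psi}}^2\ge\vartheta$. The normalizations of two nonzero vectors $\mathbf a,\mathbf b$ differ by at most $2\norm{\mathbf a-\mathbf b}/\norm{\mathbf b}$, so the state kept is within $\epsilon$ of the normalization of $V^T\ket{\psi}$. It is kept with probability $\norm{B\ket{\psi}}^2/\norm{\mathbf c}^2\ge\vartheta/(800n)$. Hence $O(n)$ attempts, on fresh copies of $\ket{\psi}$, produce it with probability at least $0.99$.

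\subsection{Runtime analysis}
\label{sec:runtime}

Let $\tO$ hide powers of $\log(ND/\delta\epsilon)$. A trial makes $O(L)$ controlled calls to $W^{\pm1}$ and takes time $\tO(L)=\tO(\delta^{-1})$. An attempt at step (4) costs the same: only the angle $\phi_j$ and the row number $i_j$ depend on $j$, so the control on $j$ and the preparation of its register add $\tO(d)$ gates, and $d\le1/\delta$. With $n=\tO(\delta^{-2})$ and $r=\tO(\epsilon^{-2})$ we obtain Table~\ref{tab:time}.

\begin{table}[htb]
\caption{\label{tab:time}Cost of the steps that call the circuit of step (1).}
\begin{ruledtabular}
\begin{tabular}{ccc}
Step & Calls & Time\\ \hline
(2) & at most $n$ & $\tO(\delta^{-3})$\\
(3) & at most $200nr$ & $\tO(\epsilon^{-2}\delta^{-3})$\\
(4) & $O(n)$ & $\tO(\delta^{-3})$
\end{tabular}
\end{ruledtabular}
\end{table}

The hidden factors are $\polylog(ND)$ unless $1/\delta\epsilon$ exceeds a large fixed power of $ND$. In that case one can instead read all of $X$, diagonalize $\rho$ classically and implement $V^T$ directly, in time $\poly(ND,\log(1/\delta\epsilon))=O(1/\delta\epsilon)$. We have proved the following.

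\begin{theorem}
Fix $\vartheta>0$, and suppose that $\lambda_1+\dots+\lambda_d\ge\vartheta$ and Eq.~\eqref{eq:gap} holds. Given $d$, $\delta$ and $\epsilon$, a quantum algorithm running in time
\begin{equation}
\label{eq:time}
O\bigl(\epsilon^{-2}\delta^{-3}\polylog(ND)\bigr)
\end{equation}
outputs, with probability at least $0.96$, a state within $\epsilon$ of $\ket{\psi_e}$, for a choice of signs of the principal components. With the same signs and the same bounds, it maps copies of any state $\ket{\psi}$ with $\norm{V^T\ket{\psi}}^2\ge\vartheta$ to the normalization of $V^T\ket{\psi}$.
\end{theorem}

Changing the constants replaces $0.96$ by any constant below one. Eq.~\eqref{eq:time} is the overall bound stated in Ref.~\cite{YGLW}, without its additive term $d^{3/2}\log(1/\delta)\log(d+1)$ and without any condition on an anchor. It is polylogarithmic whenever $1/\delta$ and $1/\epsilon$ are. The algorithm is then exponentially faster than classical PCA that reads the whole matrix, though not than classical algorithms with sampling access \cite{Tang}. The eigenvalue estimates of Ref.~\cite{YGLW} also come for free, since $\abs{\sin^2\phi_j-\lambda_j}<\delta/4$.

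When the leading eigenvalues are of order $1/d$, Yu et al.\ take $\delta$ of order $1/d$ and obtain $O(d^3\polylog(ND)/\epsilon^2)$. The same substitution in Eq.~\eqref{eq:time} gives the same bound. However, Eq.~\eqref{eq:gap} forces $\lambda_j\ge(d+1-j)\delta$ and thus $\delta\le2/d^2$, so for large $d$ the substitution is only formal. The next two remarks, which the theorem does not depend on, show in what sense the cubic bound is true.

\medskip
\emph{Some gap is necessary.} Take a bit string whose numbers of zeros and ones differ by one. Replace each zero by the two rows $(2,\pm1)$ and each one by the two rows $(1,\pm2)$, and let $d=2$. Then $\rho$ is diagonal with eigenvalues $1/2\pm O(1/N)$, every row has constant overlap with both components, and the majority bit decides which coordinate axis is $\ket{\mathbf{v}_1}$. Measure $\ket{\psi_e}$ to get a pair $(i,j)$. The outcome $j=1$ has probability $4/5$ if row $i$ comes from a majority bit and $1/5$ otherwise, so one more query reveals the majority with probability $4/5$. Here $U_{\mathcal N}$ is independent of the string, and $U_{\mathcal M}$ costs $O(1)$ queries to it. Finding the majority of such a string with bounded error takes $\Omega(N)$ quantum queries \cite{NW}. So no algorithm achieves Eq.~\eqref{eq:task} in time $\poly(d,1/\epsilon,\log(ND))$ without a gap condition.

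\medskip
\emph{The cubic bound holds at the largest possible gap.} Let $\lambda_j=\Theta(1/d)$ for $j\le d$ and $\delta=\Theta(d^{-2})$. We add two standard tools, for a circuit that accepts with probability $q=\sin^2\alpha$. For odd $s$, amplitude amplification uses $s$ calls to change this probability to $\sin^2(s\alpha)$, leaving the accepted state unchanged \cite{BHMT}. Amplitude estimation finds $q$ to relative error $\eta$, with failure probability $\beta$, in $O(\eta^{-1}q^{-1/2}\log(1/\beta))$ calls \cite{BHMT,AR}.

The angles now satisfy $\theta_j-\theta_{j+1}\ge\sqrt{\lambda_j}-\sqrt{\lambda_{j+1}}=\Omega(d^{-3/2})$. Use this gap in place of $\delta$ in $T$ and in the selection rule, so that a call costs $\tO(d^{3/2})$. Since $\theta_1=O(d^{-1/2})$, only $\tO(d)$ angles need scanning. At each of them, keep the random row in superposition and make $O(\log(2d))$ amplified runs for each $s=1,3,9,\dots$ up to $O(\sqrt d)$, measuring the row on acceptance. When $\sin^2\alpha\ge\lambda_j/16$, one of these $s$ has $s\alpha\in[\pi/6,\pi/2]$, so all $d$ components are again recorded with probability at least $0.99$. Since $\sin^2(s\alpha)\le s^2\sin^2\alpha$, a run accepts with row $i$ with probability at most $s^2p_iq_{\phi,i}$, and its expected score is at most $s^2$. Thus Eq.~\eqref{eq:key} holds with $n$ redefined as $\sum_{\rm runs}s^2=\tO(d^2)$, after $\sum_{\rm runs}s=\tO(d^{3/2})$ calls. In step (3), amplitude estimation takes $\tO(\eta^{-1}\sum_jq_j^{-1/2})=\tO(\sqrt{dn}/\epsilon)$ calls, by Eq.~\eqref{eq:key} and the Cauchy--Schwarz inequality. Amplifying step (4) takes $O(\sqrt n)$ calls. In total, $\tO(d^{3/2}/\epsilon)$ calls prepare $\ket{\psi_e}$ in time $\tO(d^3/\epsilon)$.

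\section{Adaptation to quantum machine learning}
\label{sec:qml}

Steps (2) and (3) produce only the classical list $(\phi_j,i_j,c_j)_{j=1}^d$. It is computed once and then reused, so training and test data are compressed by the same matrix $B$, with the same signs. This is what the two applications proposed in Ref.~\cite{YGLW} require. In both, the error bound applies to inputs that keep a constant fraction of their weight under compression.

\subsection{Quantum support vector machine}

The algorithm of Ref.~\cite{QSVM} obtains its kernel matrix by tracing out the data register of $\ket{\psi_s}$. Using $\ket{\psi_e}$ gives the compressed kernel $YY^T/\norm{Y}_F^2$. Classification uses states proportional to $a\ket{0}\ket{0}+\sum_{i\ge1}b_i\ket{i}\otimes\mathbf{z}_i$, where each $\mathbf{z}_i$ is a training or test point. To compress such a state, apply step (4) when $i\neq0$, and damp the $i=0$ branch by the known factor $1/\norm{\mathbf c}\le1$ with a one-qubit rotation.

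\subsection{Quantum linear regression for prediction}

The algorithm of Ref.~\cite{SSP} sees the data points through copies of $\ket{\psi_s}$ and of a test state $\ket{\mathbf{x}_0}$. Step (4) replaces these by $\ket{\psi_e}$ and $\ket{\mathbf{y}_0}$, so the regression is performed on the first $d$ principal coordinates.

\section{Conclusions}
\label{sec:end}

Quantum data compression by PCA needs only one filter circuit, run forwards to find the components and backwards to read off the coordinates. The postselected map is an explicit $d\times D$ matrix, and the first-moment bound \eqref{eq:key} controls both its distance from the PCA map and its cost. This recovers the runtime of Yu et al.\ for every dataset whose leading eigenvalues are separated, whether or not a common anchor exists.

\begin{thebibliography}{99}

\bibitem{QSVM} P. Rebentrost, M. Mohseni, and S. Lloyd, Quantum support vector machine for big data classification, Phys. Rev. Lett. \textbf{113}, 130503 (2014).

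\bibitem{SSP} M. Schuld, I. Sinayskiy, and F. Petruccione, Prediction by linear regression on a quantum computer, Phys. Rev. A \textbf{94}, 022342 (2016).

\bibitem{LMR} S. Lloyd, M. Mohseni, and P. Rebentrost, Quantum principal component analysis, Nat. Phys. \textbf{10}, 631 (2014).

\bibitem{YGLW} C.-H. Yu, F. Gao, S. Lin, and J. Wang, Quantum data compression by principal component analysis, arXiv:1810.10710 (2018).

\bibitem{Yang} F. Yang, F. Wang, X. Xu, P. Gao, T. Xin, S. Wei, and G. Long, Quantum resonant dimensionality reduction and its application in quantum machine learning, arXiv:2405.12625 (2024).

\bibitem{BLZ} A. Bellante, A. Luongo, and S. Zanero, Quantum algorithms for SVD-based data representation and analysis, arXiv:2104.08987 (2021).

\bibitem{HB} S. M. Hossain and S. Bhattacharjee, Filtered spectral projection for quantum principal component analysis, arXiv:2603.13441 (2026).

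\bibitem{YMWL} Y. Yuan, M. Minervini, M. M. Wilde, and N. Liu, Quantum principal component analysis without eigenvector recovery, arXiv:2605.27942 (2026).

\bibitem{Tang} E. Tang, Quantum principal component analysis only achieves an exponential speedup because of its state preparation assumptions, Phys. Rev. Lett. \textbf{127}, 060503 (2021).

\bibitem{FKV} A. Frieze, R. Kannan, and S. Vempala, Fast Monte-Carlo algorithms for finding low-rank approximations, J. ACM \textbf{51}, 1025 (2004).

\bibitem{Szegedy} M. Szegedy, Quantum speed-up of Markov chain based algorithms, in \emph{Proc. 45th FOCS} (2004), p.~32.

\bibitem{KP} I. Kerenidis and A. Prakash, Quantum recommendation systems, in \emph{Proc. 8th ITCS} (2017), arXiv:1603.08675.

\bibitem{CKS} A. M. Childs, R. Kothari, and R. D. Somma, Quantum algorithm for systems of linear equations with exponentially improved dependence on precision, SIAM J. Comput. \textbf{46}, 1920 (2017).

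\bibitem{PW} D. Poulin and P. Wocjan, Preparing ground states of quantum many-body systems on a quantum computer, Phys. Rev. Lett. \textbf{102}, 130503 (2009).

\bibitem{GTC} Y. Ge, J. Tura, and J. I. Cirac, Faster ground state preparation and high-precision ground energy estimation with fewer qubits, J. Math. Phys. \textbf{60}, 022202 (2019).

\bibitem{Haldane} J. B. S. Haldane, On a method of estimating frequencies, Biometrika \textbf{33}, 222 (1945).

\bibitem{NW} A. Nayak and F. Wu, The quantum query complexity of approximating the median and related statistics, in \emph{Proc. 31st STOC} (1999), p.~384.

\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca, and A. Tapp, Quantum amplitude amplification and estimation, Contemp. Math. \textbf{305}, 53 (2002).

\bibitem{AR} S. Aaronson and P. Rall, Quantum approximate counting, simplified, in \emph{Proc. 3rd Symposium on Simplicity in Algorithms} (2020), p.~24.

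\end{thebibliography}

\end{document}
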